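# WHAT A PARTIAL SHUFFLE BUYS: THE EXACT COMMUNICATION COST OF FEDERATED LEARNING ON PARTLY HOMOGENEOUS DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments in federated learning (FL) often control heterogeneity by shuffling a fraction $p$ of the data across clients. Theory instead measures heterogeneity by gradient dissimilarity, which such a shuffle merely multiplies by $1-p$. The resulting guarantees still require about $\sqrt\kappa\log(1/\epsilon)$ communication rounds, where $\kappa$ is the condition number. In this paper, we determine the round complexity in terms of $p$ itself, modeling the shuffle as an exact mixture of convex objectives. In the worst case over condition numbers and numbers of clients, the minimax error of zero-respecting algorithms after $R$ rounds is exactly $\Gamma/((1-p)^{-\lceil R/2\rceil}-1)$, where $\Gamma$ is the gap between the global optimal value and the average local optimal value before shuffling. The optimal method lets one client take local steps and redraws that client with probability $p$. For a given $\kappa$ and $p\le 1/2$, the complexity is $\Theta(\min\{\sqrt\kappa,1/p\}\log(1/\epsilon))$. Shuffling therefore starts to help at $p\approx\kappa^{-1/2}$, although on quadratics it already helps at $p\approx\kappa^{-1}$.

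## 1 INTRODUCTION

In FL (McMahan et al., 2017), $N$ clients cooperate through a server to solve

$$\min_x\Big[F(x)=\frac1N\sum_{i\in[N]}F_i(x)\Big],\tag{1}$$

where only client $i$ can evaluate $F_i$. The cost of solving (1) depends on how much the clients differ. A standard measure of this is $\zeta^2=\sup_x\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2$.

Anonymous (2021) propose running FedAvg until it reaches an error floor set by $\zeta$, and then switching to an accelerated centralized method (ASG). With exact gradients on $\mu$-strongly convex, $\beta$-smooth objectives, their error is $\tilde{\mathcal O}\big(\frac{\kappa\zeta^2}{\mu R^2}\exp(-R/\sqrt\kappa)\big)$, where $\kappa=\beta/\mu$. Heterogeneity enters only the prefactor. The same is true of the lower bound of Woodworth et al. (2020).

Their convex experiments, however, cannot set $\zeta$. They use "$X\%$ homogeneous" datasets, in which a fraction $p=X/100$ of the data is pooled and dealt evenly to the clients. If $G_i$ is the objective of client $i$ before the shuffle, then up to sampling error its objective afterwards is

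$$F_i=(1-p)G_i+pF,\qquad F=\frac1N\sum_{i\in[N]}G_i.\tag{2}$$

Since $\nabla F_i-\nabla F=(1-p)(\nabla G_i-\nabla F)$, shuffling half the data halves $\zeta$. It leaves $F$ unchanged, so it cannot speed up the centralized stage. By this account, the parameter varied in the experiments hardly matters.

This raises two questions. (1) What is the communication cost as a function of $p$? (2) For which $p$ is it optimal to finish with a centralized stage?

**This Work.** We answer both questions for model (2) with exact gradients. A shuffle gives every client a $p$-fraction of the global *curvature*, at every point and in every direction. Gradient dissimilarity does not record this property, and it changes the exponent of the convergence rate.

**Contributions.** We first give a multistage algorithm whose error contracts by $1-p$ every two rounds, for every $\kappa$ and $N$ (Thm. 1). We then show that its error bound is optimal, including the constant, for every $R$ and $p$ (Thm. 2). Finally, we find the round complexity at a fixed condition number (Thm. 3). A centralized final stage has the optimal rate, up to constants, exactly when $p=\mathcal O(\kappa^{-1/2})$. The hard instances must be non-quadratic, since quadratics need only $\mathcal O(p^{-1/2}\log(1/\epsilon))$ rounds (§4).

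## 2 MODEL AND RELATED WORK

Fix $p\in(0,1)$. A problem is *$p$-homogeneous* if (2) holds with $\mu$-strongly convex, $\beta$-smooth functions $G_i:\mathbb R^d\to\mathbb R$. Let $x^*$ minimize $F$, let $F^*=F(x^*)$, and define

$$\Delta=F(0)-F^*,\qquad \Gamma=F^*-\frac1N\sum_i\min_xG_i(x).$$

The gap $\Gamma$ is the heterogeneity measure of Li et al. (2020), taken before the shuffle. Strong convexity gives $\Gamma\le\zeta_*^2/(2\mu(1-p)^2)$, where $\zeta_*^2=\frac1N\sum_i\|\nabla F_i(x^*)\|^2\le\zeta^2$. For nonnegative losses, $\Gamma\le F^*$.

In each round, client $i$ makes finitely many adaptive queries to $(F_i,\nabla F_i)$. All replies are then shared. A client treats its data as one objective and cannot query the two parts of (2) separately.

An algorithm, possibly randomized, is *zero-respecting* if each query is supported on the union of the supports of the gradients available to that client, and its output is supported on the union of all gradient supports. This is the class used by Woodworth et al. (2020). Our lower bounds also cover all deterministic algorithms.

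### 2.1 Related Work

Table 1: Rounds needed on $p$-homogeneous problems with $p\le1/2$, exact gradients and enough local steps. Constants and problem parameters inside logarithms are hidden.

| Method/Analysis | Rounds to reach error $\epsilon$ |
|---|---|
| FedAvg → ASG (Anonymous, 2021) | $\sqrt\kappa\,\log(1/\epsilon)$ |
| Hessian dissimilarity $\delta$ (Kovalev et al., 2022) | $\sqrt{1+\delta/\mu}\,\log(1/\epsilon)$, with $\delta$ up to order $\beta$ |
| One fixed client as preconditioner (Lu et al., 2018) | $(N/p)\log(1/\epsilon)$ |
| **Algorithm 1 (Thm. 1)** | $(1/p)\log(1/\epsilon)$ |
| **Lower bound (Thm. 3)** | $\min\{\sqrt\kappa,1/p\}\log(1/\epsilon)$ |

**Shuffling.** Zhao et al. (2018) found empirically that sharing a little data helps FedAvg, and Karimireddy et al. (2020) use partial shuffles as a benchmark. The closest theory is that of Li et al. (2023), who bound the effect of a shuffle on dissimilarity and noise parameters and deduce convergence rates. For randomly allocated data, Lee et al. (2017) obtain $\tilde{\mathcal O}(1+\sqrt{\kappa/m})$ rounds with $m$ samples per client. Their model has per-sample oracles and a per-sample condition number.

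**Hessian similarity.** Another line of work assumes $\|\nabla^2F_i-\nabla^2F\|\le\delta$ (Arjevani & Shamir, 2015; Kovalev et al., 2022; Tovmasyan et al., 2026). Like $\zeta$, the parameter $\delta$ is only multiplied by $1-p$ under (2).

**Preconditioning.** Our local step is the damped DANE step of Shamir et al. (2014), which is a Bregman gradient step with a client objective as reference function (Hendrikx et al., 2020). We use the three-point argument from relatively smooth optimization (Bauschke et al., 2017; Lu et al., 2018), and our bound has the same shape as that of Lu et al. With a fixed client, however, the relative condition number can approach $1+(1-p)N/p$. The new ingredient is a rule for changing the client that removes $N$ at no loss.

**Lower bounds.** We start from the alternating chains of Arjevani & Shamir (2015) and Woodworth et al. (2020). Shuffling such a chain gives every client every link, so we add terms that hide the links again. Dragomir et al. (2022) showed that Bregman methods cannot be accelerated in general when each call to the reference function is counted. In our bounds local queries are free, and every client can act as the reference.

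## 3 MULTISTAGE MINIMIZATION ON SHUFFLED DATA

Algorithm 1 alternates a local round, performed by one *leader*, with a centralized round. A stage ends when the leader is redrawn, so stages last $1/p$ iterations on average. Each client sends at most one vector per round, and $T$ iterations take $2T-1$ rounds.

---

**Algorithm 1** Multistage minimization with a random leader

**Input:** homogeneity $p$, iterations $T$, local tolerance $\xi\ge0$.

Draw $i_1$ uniformly from $[N]$ and set $c_1=0$. For $t=1,\dots,T$:

1. **Local round.** Client $i_t$ takes local steps on $F_{i_t}(x)-\langle c_t,x\rangle$ until it finds $x_t$ with $\|\nabla F_{i_t}(x_t)-c_t\|\le\xi$. If $t=T$, exit the loop.
2. **Centralized round.** The server collects $\nabla F(x_t)$.
3. **Stage update.** With probability $p$, draw $i_{t+1}$ uniformly from $[N]$. Otherwise set $i_{t+1}=i_t$. Set $c_{t+1}=\nabla F_{i_{t+1}}(x_t)-p\nabla F(x_t)$.

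**Return** $\hat x=\sum_tw_tx_t/\sum_tw_t$, where $w_t=p(1-p)^{-t}$.

---

### 3.1 A rate without the condition number

**Intuition:** By (2), $F_i/p$ is at least as curved as $F$, so the leader's local model cannot overshoot. A fixed leader is too cautious in directions where its own data are overrepresented. Changing the leader cures this, but it also changes the divergence that measures progress. The solution is to move the leader as the shuffle moves a data point: it stays with probability $1-p$ and is otherwise dealt at random. The expected *pre-shuffle* objective of the next leader then equals the *post-shuffle* objective of the current one, and the analysis telescopes.

**Theorem 1** (Informal version of Thm. 4 in Appendix). *With exact local solves, Algorithm 1 run for $R$ rounds satisfies*

$$\mathbb EF(\hat x)-F^*\le\frac{\Gamma}{(1-p)^{-\lceil R/2\rceil}-1}.\tag{3}$$

(Proof in App. A) The bound involves none of $\kappa$, $N$, $d$ and $\Delta$. The condition number affects only local computation: $\tilde{\mathcal O}(\sqrt\kappa)$ local steps per round bring the error arbitrarily close to (3).

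**Theorem 2** (Informal version of Thm. 5 in Appendix). *For every $p$ and $R$, the right side of (3) is exactly the minimax error of zero-respecting algorithms, in the worst case over $N$ and $\kappa$. No deterministic algorithm does better.*

(Proof in Apps. B and C) Few clients are almost as hard as many. For each fixed $N\ge2$ and $p\le 1/2$, the lower bound decays by a factor $1-p-\mathcal O(p^2/N)$ per pair of rounds.

### 3.2 When is a centralized stage optimal?

One might hope to combine shuffling with acceleration and beat both $1/p$ and $\sqrt\kappa$. This is impossible.

**Theorem 3** (Informal version of Thm. 6 in Appendix). *For $N\ge2$, $p\le1/2$ and $\kappa\ge256$, the number of rounds needed to reach error $\epsilon$ is*

$$\Theta\Big(\min\Big\{\sqrt\kappa,\frac1p\Big\}\log\frac{\Gamma+\Delta}{\epsilon}\Big).$$

(Proof in Apps. B and D) For $p\lesssim\kappa^{-1/2}$, the shuffle improves the exponent by at most a constant, and the centralized second stage of Anonymous (2021) has the optimal rate. For $p\gg\kappa^{-1/2}$, keeping local steps until the end improves on that rate by a factor of order $p\sqrt\kappa$.

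## 4 CONSEQUENCES FOR THE SHUFFLED BENCHMARK

We ran no experiments. The statements below are consequences of the theory.

**Logistic regression.** For $\ell_2$-regularized binary logistic regression, $\Gamma\le F(0)=\log2$. In model (2) at 50% homogeneity, 39 rounds give expected error below $10^{-6}$, however weak the regularization.

**The FedAvg floor.** Shuffling also caps the error of the first stage of Anonymous (2021), at the value of (3) for $R=1$.

**Proposition 1.** *With any number of local steps and any constant stepsize $\eta\le1/\beta$, the limit $\bar x$ of FedAvg satisfies $F(\bar x)-F^*\le\frac{1-p}{p}\Gamma$.*

**Least squares.** On quadratics, the averaged preconditioner of Shamir et al. (2014) can be combined with Chebyshev iteration in the standard way.

**Proposition 2.** *If all $G_i$ are quadratic, $2T$ rounds with exact local solves give error at most $4\Delta\big(\frac{1-\sqrt p}{1+\sqrt p}\big)^{2T}$.*

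(Proofs in App. E) At $p=\kappa^{-1/2}$, quadratics thus need $\mathcal O(\kappa^{1/4}\log(1/\epsilon))$ rounds, while general convex losses need $\Omega(\kappa^{1/2}\log(1/\epsilon))$. Least-squares experiments can overstate the worst-case value of a shuffle.

**Sampling error.** A finite shuffle gives $F_i=(1-p)G_i'+pS_i$, where $G_i'$ and $S_i$ are the smooth, $\mu$-strongly convex losses on the retained and received data. Suppose $S_i-F+\frac\delta2\|\cdot\|^2$ is convex for all $i$. Then

$$\Big(\frac1p+\frac\delta\mu\Big)F_i-F=\frac{1-p}{p}G_i'+\Big(S_i-F+\frac\delta2\|\cdot\|^2\Big)+\frac\delta\mu\Big(F_i-\frac\mu2\|\cdot\|^2\Big)$$

is strongly convex. Hence Thm. 1 applies with $1/p'=1/p+\delta/\mu$ and $G_i=(F_i-p'F)/(1-p')$. Here $\delta$ measures only sampling error, and the original clients may differ arbitrarily.

## 5 CONCLUSION

The shuffled fraction is a measure of heterogeneity with its own exact minimax rate, and it determines when a centralized final stage is optimal. Our lower bounds concern the exact mixture (2) and oracles for whole client objectives. We leave open the corresponding bounds for finite random shuffles, for stochastic gradients, and for randomized algorithms that are not zero-respecting.

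## A PROOF OF THM. 1

Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. This is linear in $f$, and nonnegative for convex $f$. We also use the guarantee of accelerated gradient descent on a $\mu$-strongly convex, $\beta$-smooth function $f$ (Nesterov, 2004, §2.2):

$$f(y_k)-\min f\le2\,(f(y_0)-\min f)\,e^{-k/\sqrt\kappa}.\tag{4}$$

**Theorem 4** (Formal version of Thm. 1). *On every $p$-homogeneous problem, Algorithm 1 satisfies*

$$\sqrt{\mathbb EF(\hat x)-F^*}\le\sqrt{\frac{\Gamma}{(1-p)^{-T}-1}}+\frac{\xi}{p}\sqrt{\frac2\mu}.$$

*For $\xi>0$, it has a zero-respecting implementation in which local round $t$ takes $\lceil\sqrt\kappa\log(1+2\kappa\|g_t\|^2/\xi^2)\rceil$ steps. Here $g_1=\nabla F_{i_1}(0)$, and $g_t=p\nabla F(x_{t-1})$ for $t\ge2$.*

*Proof.* For the analysis, also draw $i_{T+1}$ by the stage update. Let $\ell_1$ be the constant function $\min G_{i_1}$. For $t\ge2$, let $\ell_t$ be the tangent affine function of $G_{i_t}$ at $x_{t-1}$. In both cases $\ell_t\le G_{i_t}$, and (2) gives $c_t=(1-p)\nabla\ell_t$. Define

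$$V_t=G_{i_t}(x^*)-\ell_t(x^*)\ge0,\qquad E_t=F(x_t)-F^*,\qquad e_t=\nabla F_{i_t}(x_t)-c_t.$$

Since $i_1$ is uniform, $\mathbb EV_1=\Gamma$.

First consider the local round. With $i=i_t$,

$$\begin{aligned}D_{F_i}(x^*,x_t)&=F_i(x^*)-F_i(x_t)-(1-p)\big(\ell_t(x^*)-\ell_t(x_t)\big)+\langle e_t,x_t-x^*\rangle\\&=(1-p)V_t-(1-p)\big(G_i(x_t)-\ell_t(x_t)\big)-pE_t+\langle e_t,x_t-x^*\rangle\\&\le(1-p)V_t-pE_t+\xi\sqrt{2E_t/\mu}.\end{aligned}\tag{5}$$

Next consider the stage update. We have $V_{t+1}=D_{G_{i_{t+1}}}(x^*,x_t)$. Taking the expectation over $i_{t+1}$ alone,

$$\mathbb E_{i_{t+1}}V_{t+1}=(1-p)D_{G_{i_t}}(x^*,x_t)+pD_F(x^*,x_t)=D_{F_{i_t}}(x^*,x_t).\tag{6}$$

Combine (5) and (6), multiply by $(1-p)^{-t}$, take expectations and sum over $t\le T$. The terms in $V_t$ telescope, and $V_{T+1}\ge0$. With $b=(\xi/p)\sqrt{2/\mu}$, we get

$$\sum_tw_t\,\mathbb EE_t\le\Gamma+b\sum_tw_t\,\mathbb E\sqrt{E_t}.$$

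Let $W=\sum_tw_t=(1-p)^{-T}-1$ and $\bar E=\sum_tw_t\mathbb EE_t/W$. Jensen's inequality gives $\bar E\le\Gamma/W+b\sqrt{\bar E}$, so $\sqrt{\bar E}\le\sqrt{\Gamma/W}+b$. By convexity, $\mathbb EF(\hat x)-F^*\le\bar E$.

For the local solve, run accelerated gradient descent from $x_{t-1}$, with $x_0=0$. Its queries lie in the span of the available gradients. The local objective has initial gradient $g_t$, so its initial gap is at most $\|g_t\|^2/(2\mu)$. By (4) and smoothness, its squared gradient norm after $k$ steps is at most $2\kappa\|g_t\|^2e^{-k/\sqrt\kappa}$. This gives the step count. □

## B THE HARD INSTANCE

Both lower bounds use one family of ridge-regularized linear models with a smoothed hinge loss. Two groups of clients own alternate links $A_j$ of a chain. The shuffle hands each client a faint copy of the other group's links. We give that client, in advance, a mask $B_j$ which cancels the copy's gradient along the next undiscovered direction.

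**Construction.** Let $n=R+1$. Split the clients into two nonempty groups. One group *owns* the odd indices $j\in[n]$, and the other owns the even ones. Let $\omega_j$ be the fraction of clients that own $j$, and set

$$q_j=\frac{p(1-\omega_j)}{1-p\omega_j}\le p,\qquad\text{so that}\qquad1-q_j=\frac{1-p}{1-p\omega_j}.$$

Fix $\tau\in(0,1-p)$ and $\theta\in(0,1]$. Define positive, decreasing weights by $a_1=1$ and

$$a_{j+1}=\frac{(1-q_j-\tau)\,a_j}{(1+\tau)(1+\theta q_{j+1})}\quad(j<n),\qquad a_{n+1}=(1-q_n-\tau)\,a_n.\tag{7}$$

Let $\phi(u)$ equal $0$ for $u\le0$, $u^2/(2\tau)$ for $0\le u\le\tau$, and $u-\tau/2$ for $u\ge\tau$. This function is convex, nonnegative and $(1/\tau)$-smooth.

Given orthonormal $v_1,\dots,v_n\in\mathbb R^d$, put $z_0=1$ and $z_j=\langle v_j,x\rangle/\sqrt{a_j}$. Define

$$A_j=a_j\,\phi\big((1+\tau)z_{j-1}-z_j\big),\qquad B_j=a_j\theta\,\phi\big((1+\tau)z_{j-1}+z_j/\theta\big),$$

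$$C=a_{n+1}\,\phi(z_n-1+\tau)+\frac\tau2\|x\|^2.$$

The objectives before the shuffle are

$$G_i=C+\sum_{j\text{ owned by }i}\frac{A_j}{\omega_j}+\sum_{j\text{ not owned by }i}\frac{p\,B_j}{1-p\omega_j}.$$

They are smooth, nonnegative and $\tau$-strongly convex. Since $\phi'$ is bounded, $\zeta$ is finite. Their average is $F=C+\sum_j(A_j+q_jB_j)$.

If $i$ does not own $j$, then $A_j$ has coefficient $p$ in $F_i$. So does $B_j$, because

$$\frac{(1-p)p}{1-p\omega_j}+pq_j=p.\tag{8}$$

**Lemma 1.** *The minimizer of $F$ is $x^*=\sum_{j\le n}\sqrt{a_j}\,v_j$, and*

$$\Gamma\le F^*=\frac\tau2a_{n+1}+\sum_{j\le n}a_j\Big[\tau+q_j\Big(1+\theta+\frac{\theta\tau}2\Big)\Big],\qquad\Gamma+\Delta\le(1+\theta q_1)\Big(1+\frac\tau2\Big).$$

*Every $x$ with $\langle v_n,x\rangle=0$ satisfies $F(x)-F^*\ge(1-\tau/2)\,a_{n+1}$.*

*Proof.* At $x^*$ all $z_j$ equal $1$. Every argument of $\phi$ is then at least $\tau$, so $\phi'=1$. For $j<n$,

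$$\partial F/\partial z_j=-(1-q_j-\tau)a_j+(1+\tau)(1+\theta q_{j+1})a_{j+1},$$

and $\partial F/\partial z_n=-(1-q_n-\tau)a_n+a_{n+1}$. These vanish by (7). The gradient also vanishes in directions orthogonal to all $v_j$, so $x^*$ is the minimizer.

Substitution gives the value of $F^*$, and also $F(0)=(1+\theta q_1)(1+\tau/2)$. Since $G_i\ge0$, we have $\Gamma\le F^*$ and $\Gamma+\Delta\le F(0)$.

Finally, $F(x)-F^*=D_F(x,x^*)$ is at least the divergence of any one convex summand of $F$. When $z_n=0$, the hinge term of $C$ has divergence $a_{n+1}(\phi(\tau-1)-\phi(\tau)+1)=(1-\tau/2)a_{n+1}$. □

**Lemma 2.** *Let $0\le k<n$, and suppose client $i$ does not own $k+1$. If $\langle v_j,x\rangle=0$ for all $j>k$, then $\nabla F_i(x)-\tau x\in\operatorname{span}(v_1,\dots,v_k)$. Moreover, $F_i(x)$ and $\nabla F_i(x)$ are determined by $x$ and $v_1,\dots,v_k$.*

*Proof.* For $j>k+1$, the terms $A_j$ and $B_j$ evaluate $\phi$ at $0$. The hinge term of $C$ evaluates it at $\tau-1<0$. All these terms have zero value and zero gradient.

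By (8), index $k+1$ contributes $p(A_{k+1}+B_{k+1})$. At $z_{k+1}=0$, its derivative in $z_{k+1}$ is

$$p\,a_{k+1}\big[-\phi'((1+\tau)z_k)+\phi'((1+\tau)z_k)\big]=0.$$

Its value and its derivative in $z_k$ depend only on $z_k$. All remaining terms, apart from the ridge term, depend only on $z_1,\dots,z_k$. □

Call an $R$-round algorithm *admissible* if either it is zero-respecting and $d\ge R+1$, or it is deterministic, makes at most $K$ queries per client per round for some $K$, and $d\ge NKR+R+2$.

**Lemma 3.** *For every admissible algorithm, there are orthonormal $v_1,\dots,v_n$ such that its output satisfies $\langle v_n,\hat x\rangle=0$.*

*Proof.* For a zero-respecting algorithm, let the $v_j$ be coordinate vectors. Suppose all gradients seen before round $r\le R$ lie in $\operatorname{span}(v_1,\dots,v_{r-1})$. A client that does not own $r$ stays in this span throughout the round, by Lemma 2 with $k=r-1$. A client that owns $r$ does not own $r+1$, so it stays in $\operatorname{span}(v_1,\dots,v_r)$, by Lemma 2 with $k=r$. By induction, $\hat x\in\operatorname{span}(v_1,\dots,v_R)$.

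For a deterministic algorithm, we use a resisting oracle (Nemirovsky & Yudin, 1983). At the start of round $r$, the vectors $v_1,\dots,v_{r-1}$ have been chosen. Clients do not interact within a round, so we may proceed in this order:

1. Run the clients that do not own $r$, answering as in Lemma 2 with $k=r-1$.
2. Choose a unit vector $v_r$ orthogonal to all earlier $v_j$ and all queries so far.
3. Run the owners of $r$, answering as in Lemma 2 with $k=r$.

After round $R$, choose $v_n$ orthogonal to all earlier $v_j$, all queries and $\hat x$. The dimension is large enough for these choices. Each query is orthogonal to every vector chosen after it. By Lemma 2, all answers therefore agree with the final instance. □

## C PROOF OF THM. 2

**Theorem 5** (Formal version of Thm. 2). *Fix $p\in(0,1)$, $N\ge2$, $T\ge1$, $\bar\Gamma>0$ and $\gamma\in(0,1)$. Let*

$$\Pi_N=\Big(\frac{1-p}{1-p/N}\Big)^{T}\Big(\frac{1-p}{1-p+p/N}\Big)^{T+1}.$$

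*There are $\mu$ and $\beta$ such that, for every admissible $2T$-round algorithm, some $p$-homogeneous problem with $\Gamma\le\bar\Gamma$ has*

$$F(\hat x)-F^*\ge(1-\gamma)\,\frac{\bar\Gamma}{\Pi_N^{-1}-1}.$$

*Consequently, for every $R\ge1$,*

$$\sup_{N,\mu,\beta,d}\ \inf_{\substack{R\text{-round}\\\text{zero-respecting}}}\ \sup_{\substack{p\text{-homogeneous}\\\Gamma\le\bar\Gamma}}\big(\mathbb EF(\hat x)-F^*\big)=\frac{\bar\Gamma}{(1-p)^{-\lceil R/2\rceil}-1}.$$

*Proof.* Use the instance of App. B with $n=2T+1$. Let one client own the $T$ even indices, and let the other $N-1$ clients own the $T+1$ odd indices. Then $\prod_{j\le n}(1-q_j)=\Pi_N$.

Let $\tau,\theta\to0$. By (7), $a_{j+1}\to\prod_{l\le j}(1-q_l)$. Hence $a_{n+1}\to\Pi_N$, and by Lemma 1,

$$F^*\to\sum_{j\le n}q_j\prod_{l<j}(1-q_l)=1-\Pi_N.$$

Fix $\tau$ and $\theta$ so small that $(1-\tau/2)a_{n+1}/F^*\ge(1-\gamma)\Pi_N/(1-\Pi_N)$. Multiply all objectives by $\bar\Gamma/F^*$. The resulting $\mu$ and $\beta$ do not depend on the $v_j$. Lemmas 1 and 3 now give the first claim.

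For the second claim, set $T=\lceil R/2\rceil$, so that $2T-1\le R\le2T$. Since $\Pi_N\to(1-p)^T$ as $N\to\infty$, the first claim gives the inequality "$\ge$". Thm. 4 with $\xi\to0$ gives "$\le$". □

The factor per pair of rounds in $\Pi_N$ is $(1-p)^2/\big(1-p+p^2(N-1)/N^2\big)$. This gives the estimate stated after Thm. 2.

## D PROOF OF THM. 3

**Theorem 6** (Formal version of Thm. 3). *Let $N\ge2$, $p\le1/2$, $\kappa=\beta/\mu\ge256$ and $M>0$. For every admissible $R$-round algorithm, some $p$-homogeneous problem with $\Gamma+\Delta\le M$ has*

$$F(\hat x)-F^*\ge\frac M2\exp\Big(-3(R+1)\Big(p+\frac4{\sqrt\kappa}\Big)\Big).$$

*For $\epsilon\le M/100$, the round complexity of this class is $\Theta(\min\{\sqrt\kappa,1/p\}\log(M/\epsilon))$, with absolute constants.*

*Proof.* Use the instance of App. B with $\theta=1$, $\tau=4/\sqrt\kappa\le1/4$, and groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Then $1/\omega_j\le3$ and $p/(1-p\omega_j)\le1$.

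We first check the condition number. Since the weights decrease, each $A_j$ and $B_j$ is smooth with constant $((1+\tau)^2+1)/\tau\le3/\tau$. Terms whose indices have the same parity depend on mutually orthogonal subspaces. So in $G_i$, the owned terms contribute at most $9/\tau$ to the smoothness constant, the masks at most $3/\tau$, and $C$ at most $1/\tau+\tau$. Thus $G_i$ is $(16/\tau)$-smooth and $\tau$-strongly convex, and $16/\tau^2=\kappa$.

Next we bound the error. We have $p+\tau\le3/4$, and $1-u\ge e^{-2u}$ on $[0,3/4]$. So (7) gives

$$\frac{a_{j+1}}{a_j}\ge\frac{1-p-\tau}{(1+\tau)(1+p)}\ge e^{-3(p+\tau)}.$$

By Lemmas 1 and 3, the error is at least $\frac78e^{-3(R+1)(p+\tau)}$, while $\Gamma+\Delta\le\frac{27}{16}$. The ratio of these two constants exceeds $1/2$. Rescaling the values and the arguments of the objectives gives any prescribed $M$ and $\mu$, which proves the first claim.

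Reaching error $\epsilon\le M/100$ therefore requires

$$3R(p+\tau)\ge\log(M/\epsilon)-\log2-\tfrac94\ge\tfrac13\log(M/\epsilon).$$

Conversely, Thm. 4 with small $\xi$ reaches expected error $\epsilon$ in $\mathcal O(p^{-1}\log(M/\epsilon))$ rounds. By (4), centralized accelerated gradient descent reaches it in $\mathcal O(\sqrt\kappa\log(M/\epsilon))$ rounds. The better of the two matches the lower bound. □

## E PROOFS OF PROPS. 1 AND 2

*Proof of Prop. 1.* One round of FedAvg is a contraction, so the iterates converge to its fixed point $\bar x$. Let $y_i$ be the result of the $K$ local steps of client $i$ from $\bar x$, so that $\frac1N\sum_iy_i=\bar x$.

A gradient step $y\mapsto y^+$ with $\eta\le1/\beta$ does not increase $F_i$. By convexity and smoothness, it satisfies $\|y^+-x^*\|^2\le\|y-x^*\|^2-2\eta(F_i(y^+)-F_i(x^*))$. Summing over the steps and averaging over the clients,

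$$2\eta K\Big(\frac1N\sum_iF_i(y_i)-F^*\Big)\le\|\bar x-x^*\|^2-\frac1N\sum_i\|y_i-x^*\|^2\le0.$$

By (2) and the convexity of $F$, we also have $\frac1N\sum_iF_i(y_i)\ge(1-p)(F^*-\Gamma)+pF(\bar x)$. Combining the two inequalities gives the claim. □

*Proof of Prop. 2.* Let $H_i$ and $H$ be the Hessians of $F_i$ and $F$, and let $P=\frac1N\sum_iH_i^{-1}$. By (2), $H_i\succeq pH$, so $P\preceq H^{-1}/p$. Operator convexity of the inverse gives $P\succeq H^{-1}$. Hence $PH$ is self-adjoint in the inner product defined by $H$, with spectrum in $[1,1/p]$.

Given $x$, one round computes $g=\nabla F(x)$. In a second round, client $i$ minimizes $F_i(y)-\langle\nabla F_i(x)-g,y\rangle$ and obtains $x-H_i^{-1}g$. Two rounds therefore compute $PH(x-x^*)$.

After $2T$ rounds, the server can thus form $\hat x$ with $\hat x-x^*=Q(PH)(0-x^*)$, for any polynomial $Q$ of degree $T$ with $Q(0)=1$. The rescaled Chebyshev polynomial satisfies $|Q|\le2\big(\frac{1-\sqrt p}{1+\sqrt p}\big)^T$ on $[1,1/p]$. Since $F(x)-F^*=\frac12\langle x-x^*,H(x-x^*)\rangle$, the claim follows. □
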